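# Sharp validity conditions for nonstationary multivariate Matérn models

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62M30, 62M40, 60G60, 46E35

*Keywords:* Cross-covariance, Infill asymptotics, Matérn, Multivariate, Nonstationary, Sobolev space

## Abstract

The nonstationary multivariate Matérn model of Kleiber and Nychka is valid when its matrix of cross-coefficients is nonnegative definite, which is more than the stationary model requires. We study how far this condition can be relaxed, for constant smoothnesses $\nu_i$ on a bounded domain in $\mathbb R^d$. It is necessary if the $i$th range function is nowhere in the Sobolev space $H^{\nu_i+d/2}$ for every $i$. It can be weakened if the range functions belong to these spaces and the $\nu_i$ are distinct. For $p$ processes with distinct smoothnesses and a common, nearly constant range function, the admissible coefficients pass through $p$ explicit cones as the regularity of that function increases. Rough scalar range functions also rule out smooth nonconstant cross-coefficients and, for correlated pairs, any cross-smoothness other than the average. When such range functions are known up to a common constant matrix, and the variance parameters are Sobolev functions, the covariance can be estimated consistently from one Gaussian realization.

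## 1. Introduction

Environmental variables are often modeled jointly over regions where the scale of spatial dependence changes with the terrain. A covariance model for such data needs local parameters, and must remain nonnegative definite when those parameters vary. The known conditions that ensure this are sufficient ones. Our goal is to find out whether they are also necessary.

For stationary processes much is known. Gneiting et al. [12] introduced the multivariate Matérn model, characterized the valid bivariate cases, and gave a condition for a parsimonious version with any number of components. Apanasovich et al. [2] and Emery et al. [9] found broader sufficient conditions; see [11] for a review. Necessary conditions in this literature come from Cramér's spectral criterion [6], which requires stationarity.

Paciorek and Schervish [16] and Stein [20] let the parameters of the univariate Matérn vary with location. Kleiber and Nychka [14] extended this construction to several processes; see also Schlather [19]. Their cross-covariances carry coefficients $\beta_{ij}$, and they proved validity when $(\beta_{ij})$ is nonnegative definite. Three improvements suggest themselves. First, for unequal smoothnesses their condition is strictly stronger than that of [12]. Second, they remark that the cross-smoothness can be freed from being the average of the marginal smoothnesses. Third, they observe that coefficients $\beta_{ij}(x,y)$ depending on location often give valid matrices in practice, although their Schur product argument covers only constants. Kleiber and Genton [13] later obtained sufficient conditions for varying coefficients in models with a nugget effect.

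We show that all three improvements are possible when the range functions lie in $H^{\nu_i+d/2}$, the first when the smoothnesses are distinct. None is possible when the range functions are nowhere in these spaces. For the first improvement this holds for arbitrary anisotropy functions, and for the other two it holds for scalar range functions. Each rough choice of range functions is a counterexample by itself. Such choices are natural when the range is given a Gaussian process prior [8,16] or is driven by an irregular covariate such as elevation [17].

The reason is that a process with a rough range function determines linearly the processes that the same noise would have produced with other ranges. This also affects estimation. The variance of a stationary Matérn process with unknown range cannot be estimated consistently on a bounded domain when $d\le3$ [22], although it can when $d>4$ [1]. Related results cover stationary multivariate processes [4], fields defined by differential equations [5], and regression slopes under piecewise analytic range functions [7]. We show that a known rough factor in the range restores consistency in every dimension.

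Section 2 contains the validity conditions and Section 3 treats estimation. Section 4 gives examples and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Nonstationary multivariate Matérn

Let $\mathcal D\subset\mathbb R^d$ be bounded, open and nonempty. Write $M_\nu(h)=h^\nu K_\nu(h)$, where $K_\nu$ is the modified Bessel function of the second kind. For positive definite matrices $S_1,S_2$ with average $\bar S$, put

$$R_\nu(x,S_1;y,S_2)=|\bar S|^{-1/2}M_\nu\Big(\big\{(x-y)'\bar S^{-1}(x-y)\big\}^{1/2}\Big).$$

We consider the model

$$C_{ij}(x,y)=\beta_{ij}(x,y)\,\sigma_i(x)\sigma_j(y)\,R_{\nu_{ij}}\big(x,\Sigma_i(x);y,\Sigma_j(y)\big),\qquad i,j=1,\dots,p. \tag{1}$$

The range functions $\Sigma_i$ are continuous with positive definite values, and $\sigma_i>0$. The $\nu_{ij}=\nu_{ji}$ are positive constants, $\beta_{ii}\equiv1$, and $\beta_{ij}(x,y)=\beta_{ji}(y,x)$. Set $\nu_i=\nu_{ii}$ and

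$$s_i=\nu_i+d/2 .$$

The model is *valid* if it is nonnegative definite on $\mathcal D$. It is *parsimonious* if $\beta=(\beta_{ij})$ is constant and $\nu_{ij}=(\nu_i+\nu_j)/2$. By Theorem 1 of [14], a parsimonious model is valid if $\beta$ is nonnegative definite, written $\beta\succeq0$.

Let $H^s(B)$ be the space of restrictions to $B$ of functions in $H^s(\mathbb R^d)$, with the quotient norm. Whenever we assume $\Sigma\in H^s(\mathcal D)$, we also require $\Sigma$ to be positive definite on the closure of $\mathcal D$. A continuous scalar or matrix function is *$s$-rough* if there is no ball $B\subset\mathcal D$ on which it belongs to $H^s(B)$. Such a function can still have continuous derivatives of every order below $s$.

**Theorem 1.** *Suppose $\Sigma_i$ is $s_i$-rough for all but at most one $i$. Then the parsimonious model is valid if and only if $\beta\succeq0$.*

### 2.1. Common range function

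Suppose $\Sigma_i=\Sigma$ for all $i$, and $\nu_1<\dots<\nu_p$. Then $\Sigma$ may be rough for the smoother processes only. Let $\boldsymbol\Gamma$ be the matrix with entries $\Gamma((s_i+s_j)/2)$. It is the Gram matrix of the functions $t^{s_i/2}e^{-t/2}$ in $L^2(dt/t)$. For $k=1,\dots,p$, define a cone of symmetric matrices by

$$\mathcal B_k=\big\{P+E:\ P\succeq0,\ \ E\odot\boldsymbol\Gamma\succeq0,\ \ E_{ij}=0\text{ unless }i,j\le k\big\},$$

where $\odot$ is the Schur product. The cone $\mathcal B_1=\{\beta\succeq0\}$ is the condition of [14], and $\mathcal B_p=\{\beta\odot\boldsymbol\Gamma\succeq0\}$ is the stationary condition of [12]. If $I=\{1,\dots,k\}$ has complement $J$ and $\beta_{JJ}$ is positive definite, then $\beta\in\mathcal B_k$ exactly when

$$\big(\beta_{II}-\beta_{IJ}\beta_{JJ}^{-1}\beta_{JI}\big)\odot\boldsymbol\Gamma_{II}\succeq0. \tag{2}$$

**Theorem 2.** *Consider the parsimonious model with a common range function $\Sigma$ and $\nu_1<\dots<\nu_p$.*

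*(a) If the model is valid then $\beta\in\mathcal B_p$. If in addition $k<p$ and $\Sigma$ is $s_{k+1}$-rough, then $\beta\in\mathcal B_k$.*

*(b) Let $\beta$ lie in the interior of $\mathcal B_k$, and let $\Sigma_0$ be a constant positive definite matrix. Then the model is valid whenever $\|\Sigma-\Sigma_0\|_{H^{s_k}(\mathcal D)}$ is small enough.*

*(c) The inclusions $\mathcal B_1\subset\dots\subset\mathcal B_p$ are strict.*

The conditions of [14] and [12] are therefore the two ends of a chain, whose steps occur exactly at the Sobolev orders $s_2,\dots,s_p$.

### 2.2. Nonstationary cross-correlation coefficient

We now let $\beta_{ij}$ vary with location and leave $\nu_{ij}$ free.

**Theorem 3.** *Let $\Sigma_i(x)=r_i(x)A_i$ for each $i$, where $A_i$ is a constant positive definite matrix and $r_i$ is $s_i$-rough. Suppose each $\beta_{ij}$ is continuous on $\mathcal D\times\mathcal D$ and infinitely differentiable on $U\times U$, for some dense open $U\subset\mathcal D$. Then (1) is valid if and only if all of the following hold:*

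*(i) every $\beta_{ij}$ is constant;*

*(ii) $\beta\succeq0$;*

*(iii) $\nu_{ij}=(\nu_i+\nu_j)/2$ whenever $\beta_{ij}\ne0$.*

In this setting, Theorem 1 of [14] already lists every valid model. The set $U$ accommodates the kernel estimate of $\beta_{ij}$ in [14], which for an exponential kernel is smooth away from the observation sites.

The order $s_i$ in Theorems 1 and 3 cannot be increased.

**Theorem 4.** *Suppose $\Sigma_i\in H^{s_i}(\mathcal D)$ for every $i$.*

*(a) If the $\nu_i$ are distinct, there is $\delta>0$ such that the parsimonious model is valid whenever the smallest eigenvalue of $\beta$ is at least $-\delta$.*

*(b) For $i\ne j$, let $\nu_{ij}\ge(\nu_i+\nu_j)/2$ and $\beta_{ij}=\varepsilon b_{ij}$, where $b_{ij}\in C_c^\infty(\mathbb R^{2d})$ and $b_{ij}(x,y)=b_{ji}(y,x)$. Then (1) is valid for all small $\varepsilon$.*

## 3. Estimation

Let $\mathbf Z=(Z_1,\dots,Z_p)'$ be a mean zero Gaussian process. One realization is observed at the first $n$ terms of a sequence $x_1,x_2,\dots$ that is dense in $\mathcal D$. The kernel smoother of [14] is inconsistent in this setting. Whether a different estimator can succeed depends on the same threshold as before.

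**Theorem 5.** *Let $s>d/2$, and let $r_1,\dots,r_p$ be known positive $s$-rough functions. Consider all parsimonious models with $\Sigma_i=r_iA$ in which the positive definite matrix $A$, the smoothnesses $\nu_i\ge s-d/2$, the functions $\sigma_i\in H^s(\mathcal D)$ and the matrix $\beta\succeq0$ are unknown. For all $i,j$ and all $x,y\in\mathcal D$, there are quadratic forms $\hat C_{n,ij}(x,y)$ in the observations that converge in probability to $C_{ij}(x,y)$ under every such model.*

The proof extracts from the one realization an infinite sequence of asymptotically independent complex processes, each with covariance $C$. For regular range functions, the obstruction found by Zhang [22] persists.

**Theorem 6.** *Let $d\le3$, let $\Sigma_i\in H^{s_i}(\mathcal D)$ for every $i$, and let $\beta$ be positive definite. For any $\kappa>1$, the parsimonious models with parameters $(\sigma_i,\Sigma_i)$ and $(\kappa^{-s_i/2}\sigma_i,\Sigma_i/\kappa)$ define equivalent Gaussian measures on $\mathcal D$.*

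The variances of $Z_i(x)$ in these two models differ by the factor $\kappa^{-\nu_i}$. Hence the conclusion of Theorem 5 fails for $d\le3$ if the $r_i$ belong to $H^s(\mathcal D)$ and are bounded away from zero.

## 4. Examples

### 4.1. Rough range functions

Let $e$ be a unit vector and $s>d/2$. The series

$$w_s(x)=\sum_{n\ge1}2^{-ns}\cos(2^ne'x)$$

converges in $H^\alpha(\mathcal D)$ and in $C^\alpha$ for every $\alpha<s$. Its sum is $s$-rough. Indeed, take any nonzero $\chi\in C_c^\infty$. On the unit ball about $2^ne$, the Fourier transform of $\chi w_s$ is $2^{-ns-1}\hat\chi(\xi-2^ne)+o(2^{-ns})$. For large $n$ each of these balls contributes at least a fixed amount to the squared $H^s$ norm, which is therefore infinite.

Invalidity is witnessed by finitely many sites, so it survives replacing $w_s$ by a long partial sum. Theorem 2 with $\Sigma=(1+\varepsilon w_{s_{k+1}})\Sigma_0$ thus yields smooth counterexamples.

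**Corollary 7.** *In the setting of Theorem 2, let $s_k\le\alpha<s_{k+1}$. If $\beta$ is interior to $\mathcal B_k$, the model is valid throughout some $H^\alpha(\mathcal D)$ neighborhood of $\Sigma_0$. If $\beta\notin\mathcal B_k$, every such neighborhood contains a function $r\Sigma_0$, with $r$ a trigonometric polynomial, for which the model is invalid.*

Gaussian priors supply further examples. A Gaussian process has paths in a given reproducing kernel Hilbert space with probability zero unless its own space embeds there by a Hilbert–Schmidt map [15]. For a stationary Matérn process of smoothness $\tilde\nu$ and the space $H^s(B)$, this requires $\tilde\nu>s$. Applying this to countably many balls shows that $r$ is almost surely $s$-rough when $\log r$ is such a process with $\tilde\nu\le s$. This includes a prior with the same smoothness as the process being modeled.

### 4.2. Bivariate process in the plane

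Take $d=2$, $\nu_1=1/2$, $\nu_2=2$ and a common range function. The stationary parsimonious model allows co-located correlations up to $0.8$. The condition $\beta\succeq0$ allows only $\Gamma(5/4)/\pi^{1/4}\approx0.681$. Every model strictly between these bounds is made invalid by perturbations of the range that are arbitrarily small together with their first two derivatives. The same model survives all perturbations that are small enough in $H^3$.

### 4.3. Trivariate process on the line

Take $d=1$, $(\nu_1,\nu_2,\nu_3)=(1/2,5/2,9/2)$ and $\beta_{ij}=-b<0$ for $i\ne j$. The table gives the supremum of those $b$ for which validity survives all sufficiently small $H^\alpha$ perturbations of a common constant range.

| Regularity | Cone | Condition | Supremum |
|---|---|---|---|
| $1\le\alpha<3$ | $\mathcal B_1$ | $2b\le1$ | $0.500$ |
| $3\le\alpha<5$ | $\mathcal B_2$ | $b\le\sqrt2\,(1-b)$ | $0.586$ |
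| $\alpha\ge5$ | $\mathcal B_3$ | $17b^2+6b^3\le12$ | $0.747$ |

## 5. Discussion

The restrictions in Theorem 1 of [14] cannot be removed from a model of the form (1) that admits arbitrary range functions. Relaxing them requires control of the range functions, at a Sobolev order that grows with the smoothness of the processes.

We have kept the smoothness parameters constant, and Theorems 3 and 5 assume scalar range functions. Range functions with only isolated singularities may fall under neither side of our dichotomy. The arguments are also qualitative. They do not bound the number of sites needed to expose an invalid model, and they give no convergence rate in Theorem 5, whose estimator is not proposed for practical use.

## Appendix

The functions $\sigma_i$ play no part except in Theorem 5, so elsewhere we set them to one. Write $\hat u(\xi)=\int e^{-\mathrm i\xi'x}u(dx)$ and $\|u\|_a^2=\int|\hat u|^2(1+|\xi|^2)^a\,d\xi$.

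We use the following standard facts, for $s>d/2$ and bounded open $B$ [18]. The space $H^s(B)$ is a Banach algebra of functions continuous on $\bar B$. It contains $1/g$ whenever it contains $g$ and $g$ has no zero on $\bar B$. By duality, $\|gu\|_{-s}\le C\|g\|_{H^s(B)}\|u\|_{-s}$ for finite measures $u$ compactly supported in $B$.

Let $\mathcal P$ be the set of complex symmetric $d\times d$ matrices with positive definite real part, and let $\mathcal L=L^2((0,\infty)\times\mathbb R^d;\,t^{-1}dt\,d\xi)$. For $S\in\mathcal P$ and $s=\nu+d/2$, define $\psi^\nu_{x,S}\in\mathcal L$ by

$$\psi^\nu_{x,S}(t,\xi)=c_\nu\,t^{s/2}\exp\{-\mathrm i\xi'x-t(1+\xi'S\xi)/2\},\qquad c_\nu^2=2^{\nu-1}\pi^{-d/2}.$$

Integrating first over $\xi$, and then using $\int_0^\infty t^{\nu-1}e^{-t-q/(4t)}dt=2^{1-\nu}M_\nu(\sqrt q)$, gives

$$\langle\psi^\nu_{x,S_1},\psi^{\tilde\nu}_{y,S_2}\rangle=R_{(\nu+\tilde\nu)/2}(x,S_1;y,S_2) \tag{3}$$

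for real $S_1,S_2$. This is the scale mixture of [14,16,20] in Fourier form. Let $V_i$ be the closed span of $\{\psi^{\nu_i}_{x,\Sigma_i(x)}:x\in\mathcal D\}$. By (3), the parsimonious model is valid if and only if

$$\sum_{i,j}\beta_{ij}\langle f_i,f_j\rangle\ge0 \tag{4}$$

for all $f_i\in V_i$. In particular $\beta\succeq0$ is sufficient.

For $h\in\mathcal L$, put $F_h(x,S)=\langle\psi^\nu_{x,S},h\rangle$. By the Cauchy–Schwarz inequality in $t$, $F_h(\cdot,S)$ is the Fourier transform of a function whose squared modulus is at most

$$c_\nu^2\,\Gamma(s)\,\{1+\xi'(\operatorname{Re}S)\xi\}^{-s}\int|h(t,\xi)|^2\,dt/t .$$

Hence, for $0\le a\le s$,

$$\|F_h(\cdot,S)\|_a\le C\min\{1,\lambda_{\min}(\operatorname{Re}S)\}^{-a/2}\|h\|. \tag{5}$$

The map $S\mapsto F_h(\cdot,S)\in H^s(\mathbb R^d)$ is locally bounded, and is holomorphic after evaluation at any $x$. Since point evaluations span a dense subspace of the dual, the map is holomorphic.

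Fix $s>d/2$. Call a function $G(x,\theta)$, $\theta\in\mathbb C^m$, *regular* at $(x_0,\theta_0)$ if $\theta\mapsto G(\cdot,\theta)$ is holomorphic from a polydisc about $\theta_0$ into $H^s(B)$, for some ball $B$ about $x_0$. For $m=0$ this means $G\in H^s(B)$. Regular functions are jointly continuous and have regular $\theta$-derivatives. We need two further properties, which are instances of the Banach algebra calculus of Arens and Calderón [3].

(R1) *If $T$ is regular at $(x_0,\theta_0)$ and $G$ is regular at $(x_0,T(x_0,\theta_0))$, then $G(x,T(x,\theta))$ is regular at $(x_0,\theta_0)$.* By Cauchy's formula it is locally an integral of $G(x,z)\prod_j\{z_j-T_j(x,\theta)\}^{-1}$ over a fixed torus, and inversion is holomorphic in $H^s(B)$.

(R2) *If $G$ is regular at a point where $G=0$ and $\partial G/\partial\theta_m\ne0$, then the nearby zeros of $G$ are given by $\theta_m=T(x,\theta_1,\dots,\theta_{m-1})$ with $T$ regular.* By Rouché's theorem there is exactly one zero inside a small fixed circle, and it equals $(2\pi\mathrm i)^{-1}\oint\theta_mG^{-1}(\partial G/\partial\theta_m)\,d\theta_m$.

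Part (a) of the next lemma is similar in spirit to the uniqueness of integrands against truly rough paths [10].

**Lemma 8.** *(a) Let $r$ be an $s$-rough scalar function, and let $G$ be regular at $(x_0,r(x_0))$. If $G(x,r(x))=0$ near $x_0$, then $G=0$ near $(x_0,r(x_0))$.*

*(b) Take $s=s_i$. Every ball in $\mathcal D$ contains a ball $B$ on which*

$$\Sigma_i(x)=S(x,\vartheta(x)), \tag{6}$$

*where $\vartheta$ is a continuous map into a polydisc $\Theta\subset\mathbb C^m$, and $S:B\times\Theta\to\mathcal P$ is everywhere regular and injective in its second argument. This representation can be chosen so that $\psi^{\nu_i}_{x,S(x,\theta)}\in V_i$ for all $(x,\theta)\in B\times\Theta$. If $\Sigma_i$ is $s_i$-rough, then $m\ge1$.*

**Proof.** Let $\vartheta$ be continuous, and suppose that on no ball is one coordinate of $\vartheta(x)$ a regular function of $x$ and the other coordinates. Let $G$ be regular, with $G(x,\vartheta(x))=0$ on a small ball. By (R2), each $\partial G/\partial\theta_j$ vanishes at $(x,\vartheta(x))$ throughout that ball. By induction so do all $\theta$-derivatives, and hence $G$ vanishes near the graph of $\vartheta$. The case $m=1$ is (a).

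For (b), a representation (6) exists on a small ball, with $\vartheta$ listing the distinct entries of $\Sigma_i$. Among all such representations on all sub-balls of the given ball, choose one with $m$ minimal. If $m=0$, then $\Sigma_i$ is not $s_i$-rough and the membership claim is trivial.

If $m\ge1$, then $\vartheta$ satisfies the supposition of the first paragraph. Otherwise we could substitute for one coordinate and, by (R1), obtain a representation with $m-1$ parameters on a smaller ball. Now let $h\perp V_i$. The regular function $F_h(x,S(x,\theta))$ vanishes on the graph of $\vartheta$, hence near it, and hence on $B\times\Theta$ by analytic continuation in $\theta$. Thus $\psi^{\nu_i}_{x,S(x,\theta)}\in V_i$. $\square$

For a $\mathcal P$-valued function $S$ and a finite complex measure $u$, let $W^\nu_Su=\int\psi^\nu_{x,S(x)}\,u(dx)$. For a constant $z\in\mathcal P$,

$$W_z^\nu u=c_\nu t^{s/2}e^{-t(1+\xi'z\xi)/2}\hat u(\xi),\qquad\|W^\nu_zu\|\asymp\|u\|_{-s}, \tag{7}$$

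uniformly for $z$ in compact sets.

Suppose that $B$ is bounded and open, $S\in H^s(B)$ and $S(\bar B)\subset\mathcal P$. Extend $S$ to an element of $H^s(\mathbb R^d)$. Cover $\bar B$ by finitely many balls, each with closure mapped by $S$ into an open polydisc that is relatively compact in $\mathcal P$. A smooth partition of unity $(\chi_l)$ and Cauchy's formula then give

$$\Phi(S(x))=\int\Phi(z)g_z(x)\,\mu(dz),\qquad x\in B,$$

for every $\Phi$ holomorphic on $\mathcal P$. Here $\mu$ is a finite measure on a disjoint union of tori, and $g_z$ is a constant multiple of $\chi_l\prod_j(z_j-S_j)^{-1}$, with $j$ running over the distinct matrix entries. The $g_z$ are supported in a fixed ball, and $z\mapsto g_z$ is bounded and continuous in $H^s(\mathbb R^d)$. For $u$ compactly supported in $B$, it follows that

$$W^\nu_Su=\int W^\nu_z(g_zu)\,\mu(dz),\qquad u=\int g_zu\,\mu(dz). \tag{8}$$

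**Lemma 9.** *Let $S$ and $u$ be as above, with $s=\nu+d/2$, and put $\Omega_\varepsilon=\{(t,\xi):t(1+|\xi|^2)\le\varepsilon\}$.*

*(a) For each $\tilde\nu\ge\nu$, $\|W^{\tilde\nu}_Su\|\le C\|u\|_{-s}$.*

*(b) Uniformly in $u$ and small $\varepsilon$, $\|1_{\Omega_\varepsilon}W^\nu_Su\|\asymp\varepsilon^{s/2}\|u\|_{-s}$. Consequently $\|W^\nu_Su\|\asymp\|u\|_{-s}$.*

*(c) If $S$ is close enough in $H^s(B)$ to a constant $S_0\in\mathcal P$, then $\|W^\nu_Su-W^\nu_{S_0}u\|\le C\|S-S_0\|_{H^s(B)}\|u\|_{-s}$, with $C$ independent of $S$.*

**Proof.** Part (a) follows from (7), (8) and $\|g_zu\|_{-s}\le C\|u\|_{-s}$.

For (b), let $W_0^\nu$ be given by the formula in (7) with $z=0$. Integration over $t$ gives $\|1_{\Omega_\varepsilon}W^\nu_0u\|\asymp\varepsilon^{s/2}\|u\|_{-s}$. On $\Omega_\varepsilon$ we have $|e^{-t\xi'z\xi/2}-1|\le C\varepsilon$. So (8) yields $\|1_{\Omega_\varepsilon}(W_S^\nu u-W_0^\nu u)\|\le C\varepsilon^{1+s/2}\|u\|_{-s}$, which proves (b).

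For (c), use a single torus about $S_0$. The Cauchy kernels $\prod_j(z_j-S_j)^{-1}$ for $S$ and for $S_0$ differ by $O(\|S-S_0\|_{H^s(B)})$ in $H^s(B)$. $\square$

**Lemma 10.** *If the parsimonious model is valid, there are a point $x_0\in\mathcal D$ and closed subspaces $L_i\subset\mathcal L$ with the following properties.*

*(a) Inequality (4) holds for all $f_i\in L_i$.*

*(b) $L_i$ contains $t^{s_i/2}e^{-t\xi'\Sigma_i(x_0)\xi/2}a(\xi)$ for every $a\in L^2(|\xi|^{-2s_i}d\xi)$.*

*(c) $L_i=\mathcal L$ if $\Sigma_i$ is $s_i$-rough.*

**Proof.** Apply Lemma 8(b) for $i=1,\dots,p$ on nested balls, and take $x_0$ in the last one. The operators

$$(U_\lambda f)(t,\xi)=\lambda^{d/2}e^{\mathrm i\lambda\xi'x_0}f(t/\lambda^2,\lambda\xi)$$

are unitary on $\mathcal L$. Let $L_i$ consist of those $f$ with $\operatorname{dist}(f,U_\lambda V_i)\to0$ as $\lambda\to\infty$. These are closed subspaces, and (a) follows from (4) by taking limits.

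Fix $i$ and write $\nu=\nu_i$, $s=s_i$. Choose an integer $N>s$ and $v=\Delta^Nv_0$ with $v_0\in C_c^\infty$. Put $u_\lambda(x)=\lambda^{s+d/2}v(\lambda(x-x_0))$. Then

$$\|u_\lambda\|_{-s}^2\le\int|\hat v|^2|\xi|^{-2s}d\xi<\infty. \tag{9}$$

We claim that $\|(g-g(x_0))u_\lambda\|_{-s}\to0$ for every $g\in H^s(\mathbb R^d)$. By (9) and density, we may take $g$ smooth and expand it about $x_0$. A monomial of degree between $1$ and $N-1$ contributes $O(\lambda^{-1})$. This follows as in (9), because the Fourier transform of its product with $v$ is $O(|\xi|^N)$ at the origin. The remainder contributes $O(\lambda^{s-N})$ in $L^2$. This proves the claim.

Fix $\theta\in\Theta$, let $z_\theta=S(x_0,\theta)$, and apply (8) to $S(\cdot,\theta)$ on a small ball about $x_0$. By the claim and dominated convergence,

$$W^\nu_{S(\cdot,\theta)}u_\lambda-W^\nu_{z_\theta}u_\lambda=\int W^\nu_z\big((g_z-g_z(x_0))u_\lambda\big)\,\mu(dz)\to0 .$$

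The first term lies in $V_i$ by Lemma 8(b), while

$$U_\lambda W^\nu_{z_\theta}u_\lambda=c_\nu t^{s/2}e^{-t/(2\lambda^2)}e^{-t\xi'z_\theta\xi/2}\,\hat v(\xi).$$

So $L_i$ contains $t^{s/2}e^{-t\xi'z_\theta\xi/2}a(\xi)$ for $a=\hat v$.

Such functions $\hat v$ are dense in $L^2(|\xi|^{-2s}d\xi)$. Indeed, if $a$ is orthogonal to the transforms of all translates of one nonzero $v$, then the integrable function $\bar a\hat v|\xi|^{-2s}$ has zero Fourier transform, and $\hat v\ne0$ almost everywhere. The membership therefore holds for every $a$ in this space. Taking $\theta=\vartheta(x_0)$ gives (b).

For (c), let $f\perp L_i$. For almost every $\xi$, the Laplace transform

$$\Lambda_\xi(q)=\int_0^\infty t^{s/2}e^{-tq/2}\,\overline{f(t,\xi)}\,dt/t$$

is holomorphic on $\operatorname{Re}q>0$ and vanishes at $\xi'z_\theta\xi$ for a countable dense set of $\theta$, hence for all $\theta$. Since $m\ge1$ and $\theta\mapsto z_\theta$ is injective, the holomorphic function $\theta\mapsto\xi'z_\theta\xi$ is nonconstant for almost every $\xi$, and so has open image. Thus $\Lambda_\xi\equiv0$ for almost every $\xi$, and $f=0$. $\square$

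**Proof of Theorem 1.** Suppose the model is valid. By Lemma 10 there is a nonzero $f\in\bigcap_iL_i$. Taking $f_i=a_if$ in (4), with arbitrary real $a_i$, gives $\beta\succeq0$. The converse was noted after (4). $\square$

**Proof of Theorem 2.** (a) Let $I=\{1,\dots,k\}$ with complement $J$, allowing $k=p$. In Lemma 10 take $f_i(t,\xi)=g_i(t\,\xi'\Sigma(x_0)\xi)\,a(\xi)$, where $a$ is the $L^2$-normalized indicator of an annulus. This gives

$$\sum_{i,j}\beta_{ij}\langle g_i,g_j\rangle_{L^2(dt/t)}\ge0 \tag{10}$$

whenever $g_i=a_it^{s_i/2}e^{-t/2}$ for $i\in I$, with $g_j$ arbitrary for $j\in J$.

Setting $g_I=0$ shows $\beta_{JJ}\succeq0$. If $\beta_{JJ}v=0$, then for $g_J=vg$ the left side of (10) is affine in the real function $g$, which forces $\beta_{IJ}v=0$. Let $E$ be the matrix $\beta_{II}-\beta_{IJ}\beta_{JJ}^+\beta_{JI}$ padded with zeros, where $+$ denotes the pseudoinverse. The two facts just proved give $\beta-E\succeq0$. The choice $g_J=-\beta_{JJ}^+\beta_{JI}g_I$ in (10) gives $E\odot\boldsymbol\Gamma\succeq0$.

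(b) Since $\beta$ is interior, we can write $\beta=P+E$ as in the definition of $\mathcal B_k$, with $(E\odot\boldsymbol\Gamma)_{II}$ positive definite. The contribution of $P$ to (4) is nonnegative. For finitely supported $u_i$, put $\omega_i=c_{\nu_i}(1+\xi'\Sigma_0\xi)^{-s_i/2}\hat u_i$. Then

$$\sum_{i,j\le k}E_{ij}\langle W^{\nu_i}_{\Sigma_0}u_i,W^{\nu_j}_{\Sigma_0}u_j\rangle=\int\sum_{i,j\le k}E_{ij}\boldsymbol\Gamma_{ij}\,\omega_i\bar\omega_j\,d\xi\ge c\sum_{i\le k}\|u_i\|^2_{-s_i}.$$

By Lemma 9(c), replacing $\Sigma_0$ by $\Sigma$ changes the left side by at most $C\|\Sigma-\Sigma_0\|_{H^{s_k}(\mathcal D)}\sum_{i\le k}\|u_i\|_{-s_i}^2$. It therefore stays nonnegative.

(c) Let $\beta$ be the identity except that $\beta_{1,k+1}=\beta_{k+1,1}=b$. By strict log-convexity of the gamma function, $\beta\in\mathcal B_{k+1}$ for some $b>1$. But every member of $\mathcal B_k$ has a nonnegative definite submatrix on the indices $\{1,k+1\}$, since $E_{11}\ge0$. $\square$

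**Proof of Theorem 3.** Sufficiency follows from (4). For necessity we may replace $\mathcal D$ by $U$, since the conclusions extend by continuity. There are three steps: we extend validity to all ranges, let the range tend to infinity, and pass to the spectral domain.

*Step 1.* Write $\psi^i_{x,\rho}=\psi^{\nu_i}_{x,\rho A_i}$. Applying Lemma 8(a) and analytic continuation to $F_h(x,\rho A_i)$, for $h\perp V_i$, shows that $\psi^i_{x,\rho}\in V_i$ for all $x\in\mathcal D$ and $\rho>0$.

Validity provides vectors $Z_i(x)$ in a complex Hilbert space with inner products $C_{ij}(x,y)$. By (3), the map $\psi^i_{x,r_i(x)}\mapsto Z_i(x)$ extends to a linear isometry $\mathcal J_i$ on $V_i$. Put $Z_i(x,\rho)=\mathcal J_i\psi^i_{x,\rho}$. We claim that

$$\langle Z_i(x,\rho),Z_j(y,\tau)\rangle=\beta_{ij}(x,y)\,R_{\nu_{ij}}(x,\rho A_i;y,\tau A_j). \tag{11}$$

First fix $y$ and $\tau=r_j(y)$. The left side is $F_h(x,\rho A_i)$ with $h=\mathcal J_i^*Z_j(y)$, so it is regular in $(x,\rho)$. The right side is regular wherever $x\ne y$, being smooth in $x$ and holomorphic in $\rho$ near the positive axis. The two sides agree at $\rho=r_i(x)$. By Lemma 8(a) and analyticity they agree for all $\rho>0$ when $x\ne y$, and by continuity also when $x=y$. Now fix $(x,\rho)$, take complex conjugates, and repeat the argument in $(y,\tau)$. This proves (11), so its right side is nonnegative definite on $\mathcal D\times(0,\infty)$.

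*Step 2.* Put $\tau=\rho$, multiply (11) by $\rho^{d/2}$, and let $\rho\to\infty$. The limit is $\gamma_{ij}\beta_{ij}(x,y)$, where

$$\gamma_{ij}=2^{\nu_{ij}-1}\Gamma(\nu_{ij})\,|(A_i+A_j)/2|^{-1/2}>0 .$$

It is the covariance of some process $\mathbf Y$. Since $\beta_{ii}\equiv1$, we have $\operatorname{Var}(Y_i(x)-Y_i(y))=0$, so every $\beta_{ij}$ is constant. This last deduction is essentially the observation in Section 2.1 of [14].

*Step 3.* The right side of (11) is now invariant under translations. It is multiplied by $\lambda^{-d}$ under $(x,\rho)\mapsto(\lambda x,\lambda^2\rho)$. These maps move any finite configuration into $\mathcal D$, so the kernel is nonnegative definite on $\mathbb R^d\times(0,\infty)$.

For finitely many pairs $(i,\rho)$ it is a stationary matrix covariance. Its spectral density is continuous, is given by (3), and must be nonnegative definite at every $\xi$ [6]. Fixing $\xi\ne0$, we obtain

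$$\sum_{i,j}\beta_{ij}\int_0^\infty f_i(t)f_j(t)\,(2t)^{\nu_{ij}}\,t^{d/2-1}e^{-t}\,dt\ge0$$

for all real linear combinations $f_i$ of the functions $e^{-qt}$, $q>0$. These combinations are uniformly dense in $C_0[0,\infty)$ by the Stone–Weierstrass theorem. Localizing in $t$ shows that the matrix $(\beta_{ij}(2t)^{\nu_{ij}})$ is nonnegative definite for every $t>0$.

The value $t=1/2$ gives (ii). The $2\times2$ minors give $\beta_{ij}^2\le(2t)^{\nu_i+\nu_j-2\nu_{ij}}$ for all $t>0$, which gives (iii). $\square$

**Proof of Theorem 4.** Let $f_i=W^{\nu_i}_{\Sigma_i}u_i$ with $u_i$ finitely supported.

(a) Order the processes so that $s_1<\dots<s_p$. We show by induction on $p$ that

$$\sum_i\|f_i\|\le C_0\Big\|\sum_if_i\Big\|. \tag{12}$$

Restricting to $\Omega_\varepsilon$ and using Lemma 9(b) gives

$$\Big\|\sum_if_i\Big\|\ge c\,\varepsilon^{s_1/2}\|f_1\|-C\varepsilon^{s_2/2}\sum_{i>1}\|f_i\|.$$

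The induction hypothesis gives $\sum_{i>1}\|f_i\|\le C(\|\sum_if_i\|+\|f_1\|)$. For a small fixed $\varepsilon$, these two inequalities bound $\|f_1\|$ by a multiple of $\|\sum_if_i\|$, and (12) follows.

Take $\delta=C_0^{-2}$, and suppose $\beta+\delta\,\mathrm{Id}=\sum_lb_lb_l'$ for some vectors $b_l$. By (12), the left side of (4) satisfies

$$\sum_l\Big\|\sum_ib_{li}f_i\Big\|^2-\delta\sum_i\|f_i\|^2\ge\{\delta(1+\delta)-\delta\}\sum_i\|f_i\|^2\ge0 .$$

(b) Let $\eta=\nu_{ij}-(\nu_i+\nu_j)/2\ge0$. Without the factor $\beta_{ij}$, the $(i,j)$ term of the quadratic form of (1) is $\langle W^{\nu_i+\eta}_{\Sigma_i}u_i,W^{\nu_j+\eta}_{\Sigma_j}u_j\rangle$. By Lemma 9(a), its modulus is at most $C\|u_i\|_{-s_i}\|u_j\|_{-s_j}$.

The same bound holds with the factor $b_{ij}$ included. This follows by Fourier inversion, since $\hat b_{ij}$ decays rapidly and multiplication by $e^{\mathrm i\omega'x}$ has norm $O((1+|\omega|)^s)$ on $H^{-s}$. The diagonal terms are at least $c\|u_i\|^2_{-s_i}$ by Lemma 9(b), so they dominate for small $\varepsilon$. $\square$

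**Proof of Theorem 5.** We first construct the replicates, and then approximate them from the data.

The space $\mathcal L$ is the complexification of the real Hilbert space $\{f:f(t,-\xi)=\overline{f(t,\xi)}\}$. Take isonormal Gaussian processes $X_1,\dots,X_p$ on this real space with cross-correlation matrix $\beta$, and extend them complex linearly. For $\operatorname{Re}z>0$ and $l\in\mathbb Z$, set

$$Z_i(x,z)=\sigma_i(x)X_i(\psi^{\nu_i}_{x,zA}),\qquad Z_i^{(l)}(x)=Z_i(x,r_i(x)+\mathrm il).$$

We may identify $\mathbf Z$ with $\mathbf Z^{(0)}$. The complex conjugate of $Z_i^{(l)}$ is $Z_i^{(-l)}$, and

$$\mathbb E\,Z_i^{(l)}(x)\overline{Z_j^{(m)}(y)}=\beta_{ij}\sigma_i(x)\sigma_j(y)\big\langle e^{-\mathrm i(l-m)t\xi'A\xi/2}\psi^{\nu_i}_{x,\Sigma_i(x)},\psi^{\nu_j}_{y,\Sigma_j(y)}\big\rangle.$$

This equals $C_{ij}(x,y)$ when $l=m$. It tends to zero as $|l-m|\to\infty$, by the Riemann–Lebesgue lemma in $t$ and dominated convergence in $\xi$. By the Gaussian fourth moment formula, the covariance between the $l$th and $m$th terms of

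$$\frac1N\sum_{l=1}^NZ_i^{(l)}(x)\overline{Z_j^{(l)}(y)} \tag{13}$$

is bounded and tends to zero as $|l-m|\to\infty$. So (13) converges to $C_{ij}(x,y)$ in mean square.

Let $\mathcal F$ be the Hilbert space of holomorphic maps $F$ from the right half-plane to $H^s(\mathcal D)$ with

$$\|F\|^2_{\mathcal F}=\int\|F(\cdot,z)\|^2_{H^s(\mathcal D)}\min(1,\operatorname{Re}z)^s\,e^{-|z|}\,d^2z<\infty,$$

where $d^2z$ is area measure. This space involves none of the unknown parameters. The evaluations $\delta_{x,z}$ are bounded on $\mathcal F$ by the mean value property. If $F$ vanishes at every $(x_k,r_i(x_k))$, then it vanishes on the graph of $r_i$, and $F=0$ by Lemma 8(a). Hence, for each $i$, these evaluations span a dense subspace of $\mathcal F^*$.

By (5) with $a=s\le s_i$, the function $\sigma_i(x)F_h(x,zA)$ has $\mathcal F$-norm at most $C\|h\|$, where $C$ depends on the model. Taking the supremum over $\|h\|=1$ gives, for every finite linear combination,

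$$\mathbb E\Big|\sum_ka_kZ_i(y_k,z_k)\Big|^2\le C^2\Big\|\sum_ka_k\delta_{y_k,z_k}\Big\|^2_{\mathcal F^*}. \tag{14}$$

For $w\in\{x,y\}$, project $\delta_{w,r_i(w)+\mathrm il}$ onto the span of $\{\delta_{x_k,r_i(x_k)}:k\le n\}$. Apply the resulting weights to $Z_i(x_1),\dots,Z_i(x_n)$ to approximate $Z_i^{(l)}(w)$. Let $e_n(N)$ be the largest projection error over $i$, $w$ and $1\le l\le N$. Since $e_n(N)\to0$ for each $N$, we can choose $N_n\to\infty$ with $e_n(N_n)\to0$.

Define $\hat C_{n,ij}(x,y)$ as the real part of (13), with $N=N_n$ and each replicate replaced by its approximation. The second moments of the replicates do not depend on $l$. So by (14) the replacement changes (13) by $O(e_n(N_n))$ in $L^1$, and the theorem follows. $\square$

**Proof of Theorem 6.** Let $f_i=W^{\nu_i}_{\Sigma_i}u_i$ with $u_i$ finitely supported. The substitution $t\mapsto\kappa t$ in (3) shows that the covariance forms of the two models are

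$$Q_1(u)=\sum_{i,j}\beta_{ij}\langle f_i,f_j\rangle,\qquad Q_\kappa(u)=\sum_{i,j}\beta_{ij}\langle e^{-(\kappa-1)t}f_i,f_j\rangle .$$

By Lemma 9(b), applied to $\Sigma_i$ and to $\Sigma_i/\kappa$, both are comparable to $\sum_i\|u_i\|_{-s_i}^2$. The Feldman–Hájek theorem states that centered Gaussian measures with comparable covariance forms are equivalent if the difference of the forms is a Hilbert–Schmidt operator on the completion; see [21, Section 4.2].

Since $t^{1/2}f_i$ is a constant multiple of $W^{\nu_i+1}_{\Sigma_i}u_i$, equations (7) and (8) give

$$0\le Q_1(u)-Q_\kappa(u)\le C\sum_i\|t^{1/2}f_i\|^2\le C\sum_i\int\|g_{i,z}u_i\|^2_{-s_i-1}\,\mu_i(dz).$$

Multiplication by $g_{i,z}$ is uniformly bounded on $H^{-s_i}$, and its range consists of distributions supported in a fixed ball. On such distributions the embedding $H^{-s_i}\to H^{-s_i-1}$ has singular values $O(n^{-1/d})$. For $d\le3$ we have $\sum_nn^{-4/d}<\infty$, so each integrand is a Hilbert–Schmidt form, uniformly in $z$. The same is then true of the integral, and of the nonnegative form $Q_1-Q_\kappa$ that it dominates. $\square$
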